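# The Dimension-Free Sample Complexity of Monotone Variational Inequalities for Arbitrary Continuity Moduli of the Mean and the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to solve a monotone stochastic variational inequality on a compact convex set of Euclidean diameter $D$, when each sampled mapping is continuous and can be evaluated without limit. The mean has continuity modulus $\psi$. The noise has continuity modulus $\chi$ and variance at most $\sigma^2$. The samples need not be monotone. In the worst case over the dimension, the number of samples for expected gap $\varepsilon$ is, up to absolute constants,

$$1+\frac{D^2}{s^2\kappa}+\frac{\sigma^2D^2}{\varepsilon^2},\qquad\text{where } s\cdot\min\{\psi(s),\chi(s)\}=\varepsilon .$$

Here $\kappa$ counts the iterations of the rescaled modulus $\chi$ that raise the relative noise level to one. When the mean is at least as rough as the noise, $\kappa$ is logarithmic for Lipschitz noise and doubly logarithmic for Hölder noise with exponent in $(0,1)$. Thus the sample bound of the universal Extra-Gradient Method admits exactly two improvements: the smaller of the two moduli can be used, and the continuity term can be divided by $\kappa$. The lower bound holds for computationally unbounded methods and uses a very large dimension. The matching method needs the problem parameters.

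## 1 Introduction

Complexity bounds for stochastic variational inequalities (VIs) usually have two terms. One depends on the continuity of the mapping, and the other on the variance of the oracle (Juditsky et al., 2011). Chakraborty, Rodomanov, Stich and Nedić (2026) obtained such a bound for all $(\delta,L)$-continuous mappings with a single adaptive Extra-Gradient Method (EGM). In the notation of Section 2, and with a correct diameter estimate, their Theorem 4.1 gives expected residual $\varepsilon$ from

$$O\Big(1+\frac{D^2}{s_\psi^2}+\frac{\sigma^2D^2}{\varepsilon^2}\Big)\ \text{samples},\qquad s_\psi\,\psi(s_\psi)=\varepsilon. \tag{1}$$

The last term is a statistical necessity. The middle term is less clearly so. A sample $\omega$ determines a whole mapping $\widehat F(\cdot,\omega)$, and when $\sigma=0$ one sample is enough. It is natural to hope that, for small $\sigma$, each sample can serve for many iterations.

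The question already arises in the method of Chakraborty et al. As printed, it evaluates each sample a second time, at a point computed from that sample. The variance assumption says nothing about such an evaluation, so we read (1) with two independent samples per iteration. We ask how much can be gained from reuse, and how the gain depends on continuity.

Foster et al. (2019) studied this *global oracle* model for stationary points of convex functions. They showed that the sample complexity depends at most polylogarithmically on smoothness if every sampled function is convex, and raised the question of removing that assumption. Agarwal et al. (2020) reduced the smoothness term by taking repeated steps on one batch, again for convex samples. In our setting only the mean is monotone.

Reuse can harm particular methods. Full-batch gradient descent can overfit (Amir et al., 2021), and same-sample EGM can fail under bounded variance (Yoon and Loizou, 2026). Livni (2022) bounds from below the number of samples needed to answer adaptive gradient queries accurately. These results leave room for other methods.

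Classical lower bounds (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021) limit the number of evaluations. So do recent bounds that permit repeated access to a sample (Arjevani et al., 2019; Lee and Kim, 2026; Novoselov et al., 2026). Their arguments for the continuity term do not apply to a method that sees each sample everywhere.

**Contributions.**

(1) We give a method that improves (1) in two ways. It replaces $\psi$ by $\min\{\psi,\chi\}$, and it runs order $\kappa$ iterations on each pair of samples (Theorem 3.1).

(2) Our main result is a matching dimension-free lower bound for every $\psi$, $\chi$ and $\sigma>0$, valid for all randomized methods with unlimited access to the samples (Theorem 4.1).

(3) We compute $\kappa$ for Hölder moduli (Corollary 5.2). When the mean is at least as rough as the noise, the gain is constant for exponent $0$, doubly logarithmic for exponents in $(0,1)$, and logarithmic for exponent $1$.

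**Notation.** All norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $[n]=\{1,\dots,n\}$. The operations $[\cdot]_+$ and $\min$ act coordinatewise. We write $\operatorname{clip}(c,\varrho)$ for the projection of $c$ onto the ball of radius $\varrho$ centered at $0$. The symbol $\asymp$ means equality up to absolute constants.

## 2 Problem Formulation

Let $X\subset\mathbb R^n$ be compact and convex, with diameter at most $D$. Let $\widehat F(\cdot,\omega):X\to\mathbb R^n$ be a random continuous mapping with pointwise mean $F$. Its noise is $Z(x,\omega)=\widehat F(x,\omega)-F(x)$.

### 2.1 Continuity of the Mean and of the Noise

A *modulus* is a function $\psi:(0,\infty)\to(0,\infty)$ such that $u\mapsto\psi(\sqrt u)^2$ is concave and nondecreasing. We put $\psi(0)=\psi(0+)$, which may be positive. The ratio $\psi(r)/r$ is nonincreasing, and the minimum of two moduli is a modulus. A mapping $G$ *has modulus* $\psi$ if $\|G(x)-G(y)\|\le\psi(\|x-y\|)$ on $X$.

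This is a restatement of $(\delta,L)$-continuity, which corresponds to

$$\psi(r)^2=\inf_{\delta>0}\{L(\delta)^2r^2+4L(\delta)\delta\}.$$

**Assumption 2.1.** The mean $F$ is continuous and monotone, and has modulus $\psi$.

**Assumption 2.2.** For some $\sigma>0$, we have $\mathbb E\|Z(x,\omega)\|^2\le\sigma^2$ for every fixed $x\in X$.

**Assumption 2.3.** Almost surely, $Z(\cdot,\omega)$ has modulus $\chi$. We allow $\chi\equiv\infty$, which makes this assumption vacuous.

### 2.2 Sample Complexity

The dual gap of a point and the residual of a list of points are

$$\operatorname{Gap}(\widehat x)=\max_{x\in X}\langle F(x),\widehat x-x\rangle,\qquad \epsilon(x_1,\dots,x_p)=\max_{x\in X}\frac1p\sum_{i=1}^p\langle F(x_i),x_i-x\rangle .$$

By monotonicity, the gap of the average of a list is at most its residual. We prove the upper bound for the residual and the lower bound for the gap, so both results hold for both measures.

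A *$T$-sample method* knows $X$ and all parameters. It receives $T$ independent mappings $\widehat F(\cdot,\omega_i)$ in full and returns a point of $X$ by any randomized, universally measurable rule. Let $T^*(\varepsilon)$ be the least $T\ge1$ with the following property: for every $n$ and $X$, some $T$-sample method has $\mathbb E\operatorname{Gap}\le\varepsilon$ on all problems satisfying Assumptions 2.1–2.3.

### 2.3 The Reuse Number

Put $\bar\psi=\min\{\psi,\chi\}$. Define $s$ by $s\bar\psi(s)=\varepsilon$, and let

$$g=\bar\psi(s),\qquad \mathcal N=\frac{D^2}{s^2},\qquad \mathcal S=\frac{\sigma^2D^2}{\varepsilon^2},\qquad \phi(u)=\frac{\chi(s\sqrt u)^2}{g^2}.$$

The *reuse number* $\kappa$ is given by

$$u_0=\min\Big\{\frac14,\frac{\sigma^2}{g^2}\Big\},\qquad u_{i+1}=2\phi(u_i),\qquad \kappa=\min\{i:u_i\ge1\}. \tag{2}$$

Since $\chi\ge\bar\psi$, we have $\phi(u)\ge\min\{u,1\}$. Hence $u_{i+1}\ge2u_i$ for $i<\kappa$, and $1\le\kappa\le\lceil\log_2(1/u_0)\rceil$. Also $\sigma^2/g^2=\mathcal S/\mathcal N$, so $\kappa$ can be large only when $\mathcal N$ dominates $\mathcal S$.

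## 3 Algorithm with Sample Reuse

The method spends one sample $\omega_0$ on a monotone surrogate. It selects a continuous monotone mapping $A$ with modulus $\psi$ such that $\widehat F(\cdot,\omega_0)-A$ has modulus $\chi$. One such mapping is $F$ itself. Any such choice has the property that

$$B:=F-A\quad\text{has modulus }2\bar\psi. \tag{3}$$

Indeed, $B$ is the difference of two mappings with modulus $\psi$. It is also the difference of $\widehat F(\cdot,\omega_0)-A$ and $Z(\cdot,\omega_0)$, which have modulus $\chi$. Treating a data-based surrogate implicitly is an idea from methods for similar data (Beznosikov et al., 2021).

Put $\widehat B=\widehat F-A$. For a step size $\eta>0$, let $\mathcal J(z)$ be the point $y\in X$ satisfying

$$\langle\eta A(y)+y-z,\;x-y\rangle\ge0\qquad\forall x\in X .$$

As $A$ is continuous and monotone, this resolvent is well defined and nonexpansive.

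The method runs $m$ blocks of $k$ iterations. A block starts from $w_0=v_0\in X$, draws two fresh samples $\omega,\omega'$, and computes for $i=0,\dots,k-1$:

$$\begin{aligned}
b_i&=\widehat B(w_i,\omega),\\
x_{i+1}&=\mathcal J(w_i-\eta b_i),\\
w_{i+1}&=\Pi_X\big(x_{i+1}-\eta\widehat B(x_{i+1},\omega)+\eta b_i\big),\\
v_{i+1}&=\Pi_X\big(x_{i+1}-\eta\widehat B(x_{i+1},\omega')+\eta b_i+v_i-w_i\big).
\end{aligned} \tag{4}$$

The next block starts from $v_k$. The first three lines are the variant of EGM due to Tseng (2000), run on the single sample $\omega$. The last line corrects the updates using $\omega'$, which is independent of all the points $x_i$ of the block.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and take*

$$k=\max\{1,\lfloor\kappa/2\rfloor\},\qquad \eta=\frac{\varepsilon}{3(81g^2+8\sigma^2)},\qquad m=\Big\lceil\frac{365\,\mathcal N}{k}+36\,\mathcal S\Big\rceil .$$

*Then the $km$ points $x_i$ have expected residual at most $\varepsilon$. The method uses $2m+1=O(1+\mathcal N/\kappa+\mathcal S)$ samples.*

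The proof uses only (3) and the continuity and monotonicity of $A$. When $\psi\le\chi$, one can take $A=0$ and $\mathcal J=\Pi_X$, so the method is explicit. In general we make no claim about the cost of finding $A$.

## 4 Lower Bound

**Theorem 4.1.** *For all moduli $\psi,\chi$, including $\chi\equiv\infty$, and all $\sigma,D,\varepsilon>0$,*

$$T^*(\varepsilon)\ \ge\ \max\Big\{\frac{\mathcal N}{4\cdot10^5\,\kappa},\ \frac{\mathcal S}{256}\Big\}.$$

The second term follows from the usual two-point argument. The first follows by rescaling the next result.

**Proposition 4.2.** *Let $\phi,u_0,\kappa$ be as in Section 2.3, let $T\ge1$, and put $N=\kappa T+1$. There are a compact convex set $X$ of diameter at most $\sqrt{8N}$ in a finite-dimensional Euclidean space, and a finite family of random Lipschitz mappings on $X$ with means $F_\pi$ and noises $Z_\pi$, such that:*

*(a) $F_\pi$ is monotone and $\|F_\pi(x)-F_\pi(x')\|\le4\min\{\|x-x'\|,1\}$;*

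*(b) $\mathbb E\|Z_\pi(x,\omega)\|^2\le11u_0$ for every $x\in X$;*

*(c) $\|Z_\pi(x,\omega)-Z_\pi(x',\omega)\|\le22\sqrt{\phi(\|x-x'\|^2)}$ for every $\omega$;*

*(d) every $T$-sample method has $\mathbb E\operatorname{Gap}>1/7$ for some $\pi$.*

The mean is a chain with $N$ levels. Each level consists of many *nodes*, and each node has one secret coordinate among many false ones. A node is labeled by a long vector of counters with values in $\{0,\dots,\kappa\}$.

Each sample selects one counter at random. It produces the secret coordinate of a node only from the secret coordinate of a node on the previous level, one whose selected counter is larger and whose other counters are no smaller. The $T$ selected counters can therefore pay for at most $\kappa T$ levels, however the samples are interleaved. This resembles replicated secret sharing (Ito et al., 1987).

At a point fixed in advance, the restriction has almost no effect, because few counters can influence a fixed bounded function. This gives (b). Next, a sample amplifies a change on nodes with counter value $k+1$ into a change on the more numerous nodes with value $k$. We choose the frequencies of the values from the sequence (2), so the amplification is just what $\chi$ permits. This gives (c). Finally, the sample responds to false coordinates in the same way as to secret ones, so inspecting all of it does not reveal the end of the chain.

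## 5 Sample Complexity for Specific Moduli

Theorems 3.1 and 4.1 together give the characterization.

**Theorem 5.1.** *For the class of problems in Section 2, and in the worst case over the dimension,*

$$T^*(\varepsilon)\asymp1+\frac{\mathcal N}{\kappa}+\mathcal S .$$

**Corollary 5.2.** *Let $l=\log_2\max\{4,\mathcal N/\mathcal S\}$.*

*(i) Let $\chi(r)=Hr^\nu$ with $\nu\in[0,1]$, and suppose that $\chi\le\psi$ at the point $(\varepsilon/H)^{1/(1+\nu)}$. Then $\mathcal N=(H/\varepsilon)^{2/(1+\nu)}D^2$, and*

$$\kappa=\begin{cases}1,&\nu=0,\\[2pt] \Big\lceil\dfrac{\log(1+(1-\nu)l)}{\log(1/\nu)}\Big\rceil,&0<\nu<1,\\[6pt] \lceil l\rceil,&\nu=1.\end{cases}$$

*(ii) Let $\psi(r)=Lr$ and $\chi(r)=Hr$ with $H\ge L$. Then $\mathcal N=LD^2/\varepsilon$ and $\kappa=\lceil l/\log_2(2H^2/L^2)\rceil$.*

*(iii) Let $\chi\equiv\infty$. Then $\kappa=1$, and (1) is the optimal dimension-free sample bound for every $\psi$ and every $\sigma>0$.*

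For example, let $\psi\equiv H_0$, let the noise be $H$-Lipschitz, and let $\varepsilon\le H_0^2/H$. The term $H_0^2D^2/\varepsilon^2$ in (1) can then be reduced to order

$$\frac{HD^2}{\varepsilon\log(2+H\varepsilon/\sigma^2)},$$

and the resulting bound is optimal.

## 6 Conclusion

We found the order of the dimension-free sample complexity of monotone VIs with continuous samples, for every pair of moduli. Without a quantitative continuity assumption on the noise, the universal EGM already uses samples optimally. With one, the possible improvement is described by $\min\{\psi,\chi\}$ and $\kappa$.

Three questions remain. Our hard instances have dimension at least doubly exponential in $T$, and we do not know how much of this is necessary. Their means are not constructed as gradients, so the lower bound does not cover convex minimization. Finally, our method needs $\psi$, $\chi$ and $\sigma$, and it is open whether a universal method attains the same bound.

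## A Auxiliary Results

**Lemma A.1.** *Let $(E_a)$ be finitely many independent events with probabilities in $[\theta,1)$, where $\theta>0$. Let $f$ be a random variable in $[0,1]$, and let $\tau>0$. At most $1/(\theta\tau^2)$ indices $a$ satisfy $|\mathbb E[f\mid E_a]-\mathbb Ef|>\tau$.*

*Proof.* The centered and normalized indicators $e_a$ of the events are orthonormal, and

$$(\mathbb E[fe_a])^2=\frac{\mathbb P(E_a)}{1-\mathbb P(E_a)}\big(\mathbb E[f\mid E_a]-\mathbb Ef\big)^2 .$$

By Bessel's inequality these numbers sum to at most $1$. ∎

**Lemma A.2.** *Let $Q$ be a law on a finite set, with $Q(o)>0$. Draw $n$ independent entries from $Q$ and overwrite a uniformly chosen entry with $o$. The resulting law is within $(nQ(o))^{-1/2}$ of $Q^{\otimes n}$ in total variation.*

*Proof.* The likelihood ratio is the number of entries equal to $o$, divided by $nQ(o)$. Under $Q^{\otimes n}$ it has mean $1$ and variance at most $1/(nQ(o))$. ∎

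**Lemma A.3.** *Let $\xi$ take finitely many values, and let $f(x,\xi)=(f_v(x,\xi))_v$ take values in a finite orthogonal sum of Euclidean spaces. Suppose that each $f(\cdot,\xi)$ is $K$-Lipschitz on a convex set, and that $\mathbb P(f_v(x,\xi)\ne0)\le\gamma$ for all $x$ and $v$. Then $\mathbb Ef(\cdot,\xi)$ is $K\sqrt\gamma$-Lipschitz.*

*Proof.* Restrict $f$ to a segment parametrized by length. A zero of $f_v(\cdot,\xi)$ at which the derivative exists and is nonzero is an isolated zero, so there are only countably many of these. Hence, at almost every point, all $f_v(\cdot,\xi)$ are differentiable and $f_v'=0$ whenever $f_v=0$. At such points the Cauchy–Schwarz inequality gives $\|\mathbb Ef_v'\|^2\le\gamma\,\mathbb E\|f_v'\|^2$. Summing over $v$ gives $\|\mathbb Ef'\|\le K\sqrt\gamma$, and we integrate along the segment. ∎

## B Proofs for Section 3

The admissible pairs $(\widehat F(\cdot,\omega_0),A)$ form a closed subset of $C(X;\mathbb R^n)^2$. By the Jankov–von Neumann theorem, an analytic subset of a product of Polish spaces admits a universally measurable selection over its projection (Kechris, 1995, Theorem 18.1). We choose $A$ in this way and condition on $\omega_0$.

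Rescale distances by $s$ and mappings by $g$. Then $s=g=\varepsilon=1$, $\bar\psi(r)\le1+r$, $\phi(u)=\chi(\sqrt u)^2$, and $\eta\le1/243$. Within a block, define

$$\Gamma_i=2+\|Z(w_i,\omega)\|+\|Z(x_{i+1},\omega')\|+(2+1/\eta)\|v_i-w_i\| .$$

**Lemma B.1.** *For all $x\in X$ and $0\le i<k$,*

$$\eta\langle\widehat F(x_{i+1},\omega'),x_{i+1}-x\rangle\le\tfrac12\|v_i-x\|^2-\tfrac12\|v_{i+1}-x\|^2+\eta^2\Gamma_i^2 .$$

*Proof.* Let $z$ be the argument of the last projection in (4). By the definition of $\mathcal J$, the left side is at most

$$\langle v_i-z,x_{i+1}-x\rangle=\tfrac12\big(\|v_i-x\|^2-\|z-x\|^2+\|z-x_{i+1}\|^2-\|v_i-x_{i+1}\|^2\big).$$

We have $\|z-x\|\ge\|v_{i+1}-x\|$. By (3),

$$\|B(x_{i+1})-B(w_i)\|\le2+2\|x_{i+1}-v_i\|+2\|v_i-w_i\|,$$

so $\|z-x_{i+1}\|\le2\eta\|x_{i+1}-v_i\|+\eta\Gamma_i$. Therefore $\frac12\|z-x_{i+1}\|^2\le4\eta^2\|x_{i+1}-v_i\|^2+\eta^2\Gamma_i^2$. Since $4\eta^2\le1/2$, the claim follows. ∎

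**Lemma B.2.** *We have $\mathbb E\Gamma_i^2\le81+8\sigma^2$ for $0\le i<k$.*

*Proof.* Condition on the earlier blocks, and write $\|\cdot\|_2$ for the root mean square norm. The points $x_i$ do not depend on $\omega'$, so $\|Z(x_i,\omega')\|_2\le\sigma$. In particular $\|\Gamma_0\|_2\le2+2\sigma$, which settles the case $k=1$.

Let $k\ge2$. Then $\kappa\ge2k\ge4$, so $\chi$ is finite and $u_0=\sigma^2$. Suppose a random point $y$ and a fixed point $\bar y$ satisfy $\|y-\bar y\|_2^2\le u_l$ with $l<\kappa$. Concavity of $\phi$, relation (3), and the inequalities $\sigma^2\le u_l\le\phi(u_l)$ give

$$\|Z(y,\omega)\|_2\le2\sqrt{\phi(u_l)}=\sqrt{2u_{l+1}},\qquad \|\widehat B(y,\omega)-B(\bar y)\|_2\le4\sqrt{\phi(u_l)}. \tag{5}$$

Let $\bar w_i,\bar x_i$ be the nonrandom points produced from $w_0$ by the first three lines of (4), with $B$ in place of $\widehat B$. We claim that

$$\|w_i-\bar w_i\|_2^2\le u_{2i},\qquad \|x_{i+1}-\bar x_{i+1}\|_2^2\le u_{2i+1}\qquad(0\le i<k).$$

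The first inequality is trivial for $i=0$. If it holds for some $i<k$, then nonexpansiveness and (5) give

$$\begin{aligned}
\|x_{i+1}-\bar x_{i+1}\|_2&\le(1+4\eta)\sqrt{\phi(u_{2i})}\le\sqrt{u_{2i+1}},\\
\|w_{i+1}-\bar w_{i+1}\|_2&\le(1+8\eta)\sqrt{\phi(u_{2i+1})}\le\sqrt{u_{2i+2}} .
\end{aligned}$$

This proves the claim. For $i<k$, (5) now gives $\|Z(w_i,\omega)\|_2\le\sqrt2$. Comparing the last two lines of (4), and using that the sequence $u_l$ at least doubles, we get

$$\|v_i-w_i\|_2\le\eta\sum_{l=1}^i\big(\sigma+\sqrt{2u_{2l}}\big)\le2\eta\sum_{l=1}^i\sqrt{u_{2l}}\le4\eta .$$

Hence $\|\Gamma_i\|_2\le2+\sqrt2+\frac12+4(1+2\eta)\le9$. ∎

*Proof of Theorem 3.1.* Sum Lemma B.1 over all $km$ iterations. The squared distances telescope. To pass from $\widehat F$ to $F$, fix $x^0\in X$ and write

$$-\sum\langle Z(x_i,\omega'),x_i-x\rangle\le-\sum\langle Z(x_i,\omega'),x_i-x^0\rangle+D\Big\|\sum Z(x_i,\omega')\Big\| .$$

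The right side does not depend on $x$, and its first term has mean zero. The sums of $Z(x_i,\omega')$ over individual blocks are martingale differences with root mean square at most $k\sigma$. Maximizing over $x$ and then taking expectations gives

$$\mathbb E\,\epsilon\le\frac{D^2}{2\eta km}+\eta(81+8\sigma^2)+\frac{\sigma D}{\sqrt m}\le\frac13+\frac13+\frac16<1 .$$

The sample count follows from $k\ge\kappa/3$. ∎

## C Proofs for Section 4

Sections C.1–C.6 prove Proposition 4.2. Put

$$\tau=\frac1{100N},\qquad\alpha=\frac1{100T}.$$

We will choose a large integer $M$, then a small number $\beta>0$, and then large integers $n_N,\dots,n_1$, in that order. The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs.

### C.1 Counters

Let $(p_0,\dots,p_\kappa)$ be the probability vector proportional to $(\min\{u_\kappa,2\},u_{\kappa-1},\dots,u_0)$. The normalizing sum is at least $1$. Thus $p_\kappa\le u_0\le1/4$, and for $k<\kappa$ and $i=\kappa-k-1$,

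$$p_{k+1}\le\frac{p_k}2,\qquad p_k\le2\phi(u_i),\qquad \frac{p_k}{p_{k+1}}\le\frac{2\phi(u_i)}{u_i}. \tag{6}$$

Let $J=\{0,\dots,\kappa\}^M$ and $\theta=p_\kappa/(2N)$. Let $P$ be the Markov kernel on $J$ that independently increases each coordinate below $\kappa$ by one with probability $\theta$. Define

$$\mu_N=p^{\otimes M},\qquad\mu_{t-1}=\mu_tP\quad(1\le t\le N).$$

Each $\mu_t$ is a product law $(p^t)^{\otimes M}$. A coordinate moves during $N$ steps with probability at most $p_\kappa/2$, so

$$p_k/2\le p_k^t\le3p_k/2 .$$

We write $\mu_t(f)$ for the mean of $f$ under $\mu_t$. Then $\mu_t(Pf)=\mu_{t-1}(f)$, and $P$ is a contraction from $L^2(\mu_{t-1})$ to $L^2(\mu_t)$.

For $a\in[M]$ and $j_a<\kappa$, let $P_a(j,\cdot)$ be $P(j,\cdot)$ conditioned on coordinate $a$ increasing. Put $P_a(j,\cdot)=0$ if $j_a=\kappa$. By the product structure, for $k<\kappa$,

$$\sum_{j:\,j_a=k}\mu_t(j)P_a(j,j')=\frac{p^t_k}{p^{t-1}_{k+1}}\,\mu_{t-1}(j')\,\mathbf 1[j'_a=k+1]. \tag{7}$$

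Let $e(j)$ be the fraction of the coordinates of $j$ that equal $\kappa$, and let $J_0=\{j:e(j)\le2p_\kappa\}$. Chebyshev's inequality gives $\mu_t(J\setminus J_0)\le6/(Mp_\kappa)$. We require $M$ to be large enough that this is at most $\tau$. Define

$$\lambda_a(j)=\frac1{1-e(j)}\ \text{ if }j\in J_0\text{ and }j_a<\kappa,\qquad\lambda_a(j)=0\ \text{ otherwise}.$$

Then $0\le\lambda_a\le2$. For $j\in J_0$ and uniform $a$, the variable $\lambda_a(j)$ has mean $1$ and variance $e(j)/(1-e(j))\le4u_0$.

### C.2 A Bounded Monotone Chain

A *node* is a pair $v=(t,j)$ with $1\le t\le N$ and $j\in J$. Its weight is $\mu(v)=\mu_t(j)$. Functions on nodes carry the inner product with these weights, whose total is $N$.

For a nonnegative function $y=(y_1,\dots,y_N)$ on the nodes, put $z_0\equiv1$ and

$$\rho_t=\mathbf 1_{J_0}\,[Pz_{t-1}-\tau]_+,\qquad d_t=[\rho_t-y_t]_+,\qquad z_t=\rho_t-d_t=\min\{\rho_t,y_t\}. \tag{8}$$

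All three functions take values in $[0,1]$. Write $d(y)=(d_1,\dots,d_N)$.

**Lemma C.1.** *We have $\|d(y)\|\le1$ and $-\langle\Delta d,\Delta y\rangle\ge\frac12\|\Delta d\|^2$. In particular, $d$ is $2$-Lipschitz.*

*Proof.* Summing $\mu_t(d_t^2)\le\mu_t(d_t)\le\mu_{t-1}(z_{t-1})-\mu_t(z_t)$ proves the first claim.

The function $[\cdot]_+$ is nondecreasing and $1$-Lipschitz, so $\Delta d_t(\Delta\rho_t-\Delta y_t)\ge(\Delta d_t)^2$ pointwise. Since $z_t=\rho_t-d_t$, this reads

$$-\Delta d_t\,\Delta y_t\ge\tfrac12(\Delta d_t)^2+\tfrac12(\Delta z_t)^2-\tfrac12(\Delta\rho_t)^2 .$$

Integrate against $\mu_t$ and sum over $t$, using $\mu_t((\Delta\rho_t)^2)\le\mu_{t-1}((\Delta z_{t-1})^2)$ and $\Delta z_0=0$. ∎

### C.3 The Mean and the Seeds

Each node $v$ of level $t$ carries a block $x_v\in\mathbb R^{n_t}$ with standard norm $|\cdot|$. Let

$$\|x\|^2=\sum_v\mu(v)|x_v|^2,\qquad X=\{x\ge0:\ |x_v|\le2\text{ for all }v\}.$$

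This is a Euclidean space, and $X$ has diameter at most $\sqrt{8N}$.

The index $\pi$ assigns to each node $v$ of level $t$ a *secret* coordinate $\pi(v)\in[n_t]$. The other coordinates are *false*. Let $x^\pi(v)=x_{v,\pi(v)}$ and $y^\pi=[x^\pi-\tau]_+$. For a function $f$ on nodes, let $Uf$ be the vector with value $f(v)$ at the secret coordinate of $v$ and zero elsewhere. We also add auxiliary nodes $(0,j)$, with $n_0=1$ and secret coordinate $1$. They carry no variables.

A *seed* $\xi=(a,R,\ell)$ is drawn as follows.

- The *tag* $a$ is uniform in $[M]$.
- The set $R$ contains every secret coordinate, and contains each false coordinate independently with probability $\beta$.
- For each pair $v=(t-1,j')$, $w=(t,j)$ with $P_a(j,j')>0$, there is a *table* $\ell_{vw}:[n_{t-1}]\to[n_t]$. It satisfies $\ell_{vw}(\pi(v))=\pi(w)$. All other table entries are independent and uniform.

Define

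$$I(x,\xi)=\mathbf 1_R\min\{x,\tau\}-U\big(\lambda_a\,d(y^\pi)\big),\qquad F_\pi(x)=\mathbb E\,I(x,\xi).$$

We require $4\beta N\le u_0$.

**Lemma C.2.** *The mapping $F_\pi$ satisfies (a), and $\mathbb E\|I(x,\xi)-F_\pi(x)\|^2\le5u_0$.*

*Proof.* On false coordinates, $F_\pi(x)=\beta\min\{x,\tau\}$, which is monotone. Since $d$ vanishes outside $J_0$, on secret coordinates we have $F_\pi(x)=f-d(y^\pi)$ with $f=\min\{x^\pi,\tau\}$. Here $x^\pi=f+y^\pi$ and $\Delta f\,\Delta y^\pi\ge0$. Lemma C.1 gives

$$\langle\Delta f-\Delta d,\ \Delta f+\Delta y^\pi\rangle\ge\|\Delta f\|^2-\langle\Delta d,\Delta f\rangle+\tfrac12\|\Delta d\|^2\ge0 .$$

So $F_\pi$ is monotone. It is $3$-Lipschitz, and $\|F_\pi\|\le\tau\sqrt N+2\beta\sqrt N+1\le2$. This proves (a).

False coordinates contribute at most $\beta\|x\|^2\le u_0$ to the variance. Secret coordinates contribute at most $4u_0\|d\|^2\le4u_0$. ∎

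The mapping $I(\cdot,\xi)$ reveals too much about $\pi$. We replace it by a mapping $\Phi(\cdot,\xi)$ defined from the seed alone.

Given $x$, let $\tilde x=\mathbf 1_R[x-\tau]_+$, with $\tilde x_v=1$ on level $0$, and let $y(v)=|\tilde x_v|$. For a table $\ell_{vw}$, define $\Lambda_{vw}:\mathbb R^{n_{t-1}}\to\mathbb R^{n_t}$ by

$$\Lambda_{vw}(\zeta)_i=\Big(\sum_{i':\,\ell_{vw}(i')=i}\zeta_{i'}^2\Big)^{1/2}.$$

This map is $1$-Lipschitz. For $w=(t,j)$, put

$$c_w=\sum_{v=(t-1,j')}P_a(j,j')\,\Lambda_{vw}(\tilde x_v),\qquad W_w=\lambda_a(j)\operatorname{clip}\big(c_w,\,d(y)(w)\big).$$

Let $W^k$ be the restriction of $W$ to the nodes with $j_a=k$. Finally, with clipping in the norm $\|\cdot\|$, set

$$\Phi(x,\xi)=\operatorname{clip}\big(\mathbf 1_R\min\{x,\tau\},1\big)-\sum_{k=0}^{\kappa-1}\operatorname{clip}\big(W^k,\sqrt{12p_k}\big). \tag{9}$$

### C.4 Continuity of the Samples

**Lemma C.3.** *For every seed, $\|\Delta\Phi\|\le18\sqrt{\phi(\|\Delta x\|^2)}$. Moreover, $\Phi-I$ is $K$-Lipschitz with $K=6+\sqrt{32+24/p_\kappa}$.*

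*Proof.* Let $q=\|\Delta x\|^2>0$ and $h(v)=|\Delta x_v|$, with $h=0$ on level $0$. Let $q_k$ be the contribution to $q$ of the nodes with $j_a=k$.

We have $|\Delta y(v)|\le|\Delta\tilde x_v|\le h(v)$. Hence $\|\Delta d\|^2\le4q$ and $|\Delta c_w|^2\le(P_ah_{t-1}^2)(j)$. The map $\operatorname{clip}$ is $1$-Lipschitz in each argument, so

$$|\Delta W_w|^2\le8\,(\Delta d(w))^2+8\,(P_ah^2_{t-1})(j).$$

Let $d^k$ be the restriction of $d$ to the nodes with $j_a=k$. By (7),

$$\|\Delta W^k\|^2\le8\|\Delta d^k\|^2+24\frac{p_k}{p_{k+1}}q_{k+1}.$$

Denote the sum in (9) by $V$. Its terms are orthogonal, and the $k$-th has norm at most $\sqrt{12p_k}$. Therefore

$$\|\Delta V\|^2\le32q+\sum_{k<\kappa}\min\Big\{24\frac{p_k}{p_{k+1}}q_{k+1},\ 48p_k\Big\}. \tag{10}$$

The first term of (9) is $1$-Lipschitz and $I$ is $5$-Lipschitz, so (10) gives the stated value of $K$.

For the first claim we may assume that $\phi$ is finite. Split the sum in (10) according to $i=\kappa-k-1$, and use (6).

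- If $u_i\ge q$, then $p_k/p_{k+1}\le2\phi(q)/q$, because $\phi(u)/u$ is nonincreasing. These terms total at most $48\phi(q)$.
- If $u_i<q$, then $p_k\le2\phi(q)$. Since the $p_k$ at least halve at each step, these terms total at most $192\phi(q)$.

For $q\le1$ we have $q\le\phi(q)$, so $\|\Delta\Phi\|\le(1+\sqrt{272})\sqrt{\phi(q)}\le18\sqrt{\phi(q)}$. For $q>1$, use $\phi(q)\ge1$ and $\|\Phi\|\le1+\sqrt{12}$. ∎

### C.5 Unbiasedness and Variance

**Lemma C.4.** *For every $\gamma>0$, one can choose $M$ and then $\beta$ so that*

$$\mathbb P\big(\Phi(x,\xi)_w\ne I(x,\xi)_w\big)\le\gamma$$

*for all $x\in X$, all nodes $w$, all $\pi$, and all block sizes $n_t$.*

*Proof.* Fix $x$ and $w=(t,j)$. Let $z$ and $d$ be given by (8) at $y^\pi$. They do not depend on the seed. Consider four events.

1. The set $R$ contains a false coordinate at which $x$ exceeds $\tau$. Each block has at most $4/\tau^2$ such coordinates, so the probability is at most $4\beta N|J|/\tau^2$.

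2. We have $\|\mathbf 1_R\min\{x,\tau\}\|>1$. Secret coordinates contribute at most $N\tau^2\le1/2$ to the squared norm, and false ones contribute at most $4\beta N$ in expectation. The probability is at most $8\beta N$.

3. We have $j_a<\kappa$ and $(P_az_{t-1})(j)<(Pz_{t-1})(j)-\tau$. By Lemma A.1 under the law $P(j,\cdot)$, the probability is at most $1/(M\theta\tau^2)$.

4. For some level $t'$ and some $k<\kappa$, the mean of $d_{t'}^2$ under $\mu_{t'}$, conditioned on coordinate $a$ being $k$, exceeds $\mu_{t'}(d_{t'}^2)+1/N$. By Lemma A.1, the probability is at most $2\kappa N^3/(Mp_\kappa)$.

Choose $M$ and then $\beta$ so that these bounds sum to at most $\gamma$ and the earlier requirements hold. Suppose that none of the four events occurs.

Then $\tilde x=Uy^\pi$ and $y=y^\pi$. Thus $c_w$ is supported on $\pi(w)$, where its value is $(P_ay_{t-1})(j)$, with $y_0\equiv1$. If $j_a<\kappa$, then

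$$(P_ay_{t-1})(j)\ge(P_az_{t-1})(j)\ge[(Pz_{t-1})(j)-\tau]_+\ge d(w).$$

Hence $W_w=U(\lambda_ad)_w$. If $j_a=\kappa$, both sides of this equality are zero.

Since event 4 fails, for every $k<\kappa$ we have

$$\|W^k\|^2\le4\sum_{t'=1}^Np_k^{t'}\Big(\mu_{t'}(d_{t'}^2)+\frac1N\Big)\le12p_k .$$

So none of the clippings in (9) changes its argument, and $\Phi_w=I_w$. ∎

The constant $K$ does not depend on $M$, $\beta$ or the $n_t$. We may therefore apply Lemma C.4 with $\gamma$ so small that

$$K\sqrt\gamma\le\alpha,\qquad6\sqrt{\gamma N}\le\alpha\sqrt{u_0}.$$

Since $|\Phi_w-I_w|\le6$ at every node,

$$\mathbb E\|\Phi-I\|^2\le36\gamma N\le\alpha^2u_0 .$$

Let $b=F_\pi-\mathbb E\Phi=\mathbb E[I-\Phi]$. Then $\|b\|\le\alpha\sqrt{u_0}$, and $b$ is $\alpha$-Lipschitz by Lemma A.3. The sampled mapping is

$$\widehat F_\pi=\begin{cases}\Phi(\cdot,\xi)&\text{with probability }1-\alpha,\\ F_\pi+\frac{1-\alpha}{\alpha}\,b&\text{with probability }\alpha.\end{cases} \tag{11}$$

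Its mean is exactly $F_\pi$.

In the first case of (11), the noise has mean square at most $(\sqrt5+1)^2u_0\le11u_0$. By Lemma C.3 and (a), its increments are at most $(18+4)\sqrt{\phi(\|\Delta x\|^2)}$. In the second case, the noise is $1$-Lipschitz and has norm at most $\sqrt{u_0}\le1/2$, so its increments are at most $\min\{\|\Delta x\|,1\}$. This proves (b) and (c).

### C.6 What $T$ Samples Reveal

Choose $n_N\ge10^4\beta^{-2T}$ and, for $t=N-1,\dots,1$,

$$n_t\ge(100N|J|)^2\,\beta^{-T}\,n_{t+1}^{T|J|}. \tag{12}$$

Let the secret coordinates be independent and uniform.

**Lemma C.5.** *The output $\widehat x$ of any $T$-sample method satisfies $\mathbb E\,\widehat x^\pi(w)\le0.06$ for every node $w$ of level $N$.*

*Proof.* Except with probability $T\alpha=0.01$, all samples fall in the first case of (11). As $0\le\widehat x^\pi(w)\le2$, it suffices to prove the bound $0.04$ for a method that receives $T$ independent seeds.

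Condition on their tags $a_1,\dots,a_T$. Call a node $(t,j)$ *hidden* if

$$t+\sum_{m=1}^Tj_{a_m}>\kappa T .$$

No node of level $0$ is hidden, and every node of level $N$ is hidden. Suppose seed $m$ has a table from $(t-1,j')$ to $(t,j)$. Then $j'\ge j$ coordinatewise and $j'_{a_m}=j_{a_m}+1$. Consequently, *every table that ends at a hidden node starts at a hidden node.*

Arrange the seeds into one *record* for each node $v$. Row $i$ of this record lists, for all $T$ seeds, whether coordinate $i$ of $v$ belongs to $R$, and the values at $i$ of all tables that start at $v$. Given $\pi$, the records are independent. The rows of the record of $v$ are independent draws from a law $Q_v$ that does not depend on $\pi$, except that row $\pi(v)$ is overwritten by a value $o_v$. This value is determined by the secret coordinates of the nodes to which $v$ has a table. If $v$ has level $1\le t<N$, then

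$$Q_v(o_v)\ge\beta^T\,n_{t+1}^{-T|J|}.$$

Go through the hidden nodes of levels $1,\dots,N-1$ in order of increasing level. Replace the record of each by independent rows from $Q_v$, with no overwritten row. When the turn of $v$ comes, all records containing a table into $v$ have already been replaced. Thus $\pi(v)$ affects only the record of $v$, and it is uniform given all other secret coordinates and records.

By Lemma A.2 and (12), this replacement changes the joint law of the records and the level-$N$ secret coordinates by at most $1/(100N|J|)$ in total variation. All replacements together therefore change $\mathbb E\,\widehat x^\pi(w)$ by at most $0.02$.

After the replacements, $\pi(w)$ affects only the record of $w$. Given $\pi(w)=i$, this record consists of independent rows from $Q_w$, conditioned on coordinate $i$ lying in all $T$ sets $R$. That event has probability $\beta^T$. Let $\mathbb E_0$ denote expectation without this conditioning. In the modified experiment,

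$$\mathbb E\,\widehat x^\pi(w)\le\beta^{-T}\,\mathbb E_0\Big[\frac1{n_N}\sum_i\widehat x_{w,i}\Big]\le\frac{2\beta^{-T}}{\sqrt{n_N}}\le0.02 .$$

Adding the last two bounds gives $0.04$. ∎

*Proof of (d).* Let $f=2$ on the levels below $N$ and $f=1/2$ on level $N$, and take $x^\circ=Uf\in X$. At this point, $d_t=0$ and $z_t=\rho_t$ for $t<N$. Since $\mu_t(J\setminus J_0)\le\tau$, we have $\mu_t(\rho_t)\ge\mu_{t-1}(z_{t-1})-2\tau$. Hence $\mu_N(\rho_N)\ge0.98$ and $\mu_N(d_N)\ge0.48$.

Also $F_\pi(x^\circ)=U(\tau-d)$. Using $\widehat x\ge0$ and $d_N\le1$, we obtain

$$\operatorname{Gap}(\widehat x)\ge\langle\tau-d,\ \widehat x^\pi-f\rangle\ge-2N\tau+\tfrac12\mu_N(d_N)-\mu_N(\widehat x^\pi_N)\ge0.22-\mu_N(\widehat x^\pi_N).$$

By Lemma C.5, the expected gap averaged over $\pi$ is at least $0.16>1/7$. This completes the proof of Proposition 4.2. ∎

### C.7 Proof of Theorem 4.1

Let $1\le T\le\mathcal N/(4\cdot10^5\kappa)$. Take the family of Proposition 4.2. Replace $X$ by $154sX$, and replace each sample by

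$$x\mapsto\frac g{22}\,\widehat F_\pi\Big(\frac x{154s},\omega\Big).$$

The squared diameter is at most $154^2\cdot16\,s^2\kappa T\le D^2$. At distance $r$, the increments of the mean are at most $g\min\{r/s,1\}\le\bar\psi(r)\le\psi(r)$. Those of the noise are at most $g\sqrt{\phi(r^2/s^2)}=\chi(r)$. The variance is at most $g^2u_0\le\sigma^2$. Thus Assumptions 2.1–2.3 hold. The gap is multiplied by $7gs=7\varepsilon$, so by (d), $T$ samples do not suffice.

Now let $1\le T\le\mathcal S/256$. Take $X=[-D/2,D/2]$ and the constant mappings $\widehat F(x,\omega)=\omega$, where $\omega$ is Gaussian with variance $\sigma^2$ and mean $\pm8\varepsilon/D$. At every point, the gaps for the two signs sum to $8\varepsilon$. By Pinsker's inequality, the two laws of $T$ samples are within $8\varepsilon\sqrt T/(\sigma D)\le1/2$ in total variation. The two expected gaps therefore sum to at least $4\varepsilon$, and one of them exceeds $\varepsilon$. ∎

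## D Proofs for Section 5

Theorem 5.1 follows from Theorems 3.1 and 4.1, since the gap of the average point is at most the residual.

For Corollary 5.2, put $l_i=\log_2(1/u_i)$. Then $l_0=l$, and $\kappa$ is the first index with $l_i\le0$.

In case (i), $s=(\varepsilon/H)^{1/(1+\nu)}$ and $\phi(u)=u^\nu$, so $l_{i+1}=\nu l_i-1$. This gives the values of $\kappa$ for $\nu=0$ and $\nu=1$. For $0<\nu<1$,

$$l_i+\frac1{1-\nu}=\nu^i\Big(l+\frac1{1-\nu}\Big),$$

so $l_i\le0$ exactly when $\nu^{-i}\ge1+(1-\nu)l$.

In case (ii), $s^2=\varepsilon/L$ and $\phi(u)=H^2u/L^2$, so each step decreases $l_i$ by $\log_2(2H^2/L^2)$.

In case (iii), $s=s_\psi$ and $u_1=\infty$. ∎
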